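# Forests That Subtract: Partial Match and Range Counting Beyond the 1/c Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a data structure for orthogonal range counting on $n$ worst-case points in dimension $c\log n$. For every fixed $\delta>0$, it has space and preprocessing time $n^{1+\delta}$ and query time $n^{1-1/O(\sqrt c\log^{3/2}c)}$. The same bounds follow for partial match, online Orthogonal Vectors, and exact nearest neighbor search in $\ell_\infty$. The best previous query time we know of is $n^{1-1/O(c\log c)}$ [Cha17, GGKS26]. We obtain a similar quadratic improvement over [AJW25] for arbitrarily long strings with $c\log n$ wildcards.

The data structure is a forest of trees that split on random coordinates, augmented at every node in the spirit of LSH Forest with pivots [ARS17]. Hashing discards the points that violate many constraints of the query. Points that violate only a few are cancelled in bulk by truncated inclusion–exclusion. The few points on which the truncation errs can be listed efficiently, so the count is exact.

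Up to logarithmic factors in $c$, our saving in the exponent on worst-case data equals the best that data-independent hashing can achieve on *random* data with polynomial space.

## 1 Introduction

**Exact search in high dimensions.** In *orthogonal range counting*, we preprocess $n$ points so that we can count those lying in a query axis-parallel box. Its Boolean case is *partial match*: the data are binary strings, and the query is a string over $\{0,1,*\}$, in which the wildcard $*$ matches either bit. This case includes subset queries and the online Orthogonal Vectors problem. The classical solutions are tries, k-d trees and range trees [Riv76, Ben75, Ben80].

We consider dimension $c\log n$ for large $c$. (Here $c$ measures the dimension; all our problems are exact.) Under the Strong Exponential Time Hypothesis, a query time of $n^{1-\gamma(c)}$ with polynomial preprocessing forces $\gamma(c)\to0$, by the reduction of [Wil05]. The question is how fast the saving $\gamma(c)$ must decay.

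Chan [Cha17] obtained $\gamma=1/O(c\log c)$ with space $n^{1+\delta}$. Gajulapalli, Golovnev, King and Saraogi [GGKS26] matched this deterministically in the Boolean case. Andoni, Jiang and Weinstein [AJW25] obtained $\gamma=1/O(c\log^2c)$ when only the number of wildcards is bounded by $c\log n$. All three approaches stop at about $1/c$.

**Random and worst-case datasets.** Random data suggest that more is possible. Suppose that we look for a data vector orthogonal to the query, and that every bit is $1$ with probability $a=\Theta(1/\sqrt c)$. This is the density at which accidental matches disappear. File each data vector in a trie under $s=\Theta(\log n/\log c)$ of its ones. The query reaches only a $(1-a)^s$ fraction of the data, a saving of about $1/\sqrt c$.

Andoni, Razenshteyn and Shekel Nosatzki [ARS17] closed a gap of this kind for *approximate* near neighbor search. They showed that a random trie with a few pivots per node is nearly as effective on any dataset as on a random one. They also pointed to worst-case-to-random-case reductions for other problems as a goal.

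For exact problems there is a new obstacle. A worst-case dataset may consist almost entirely of *near misses*, which violate just a few constraints of the query. A random coordinate rarely exposes a near miss, and a near miss is useless as a pivot because it is not a valid answer.

### 1.1 Our results

We overcome this obstacle by letting the tree subtract. Logarithms are binary, and $O^*$ hides a fixed polynomial in the dimension. The parameter $c$ need not be constant.

**Theorem 1.1.** *Let $c\ge2$ and $0<\delta\le1/2$. Orthogonal range counting for $n$ points in $\mathbb R^{c\log n}$ has a randomized data structure with space and preprocessing time $O^*(n^{1+\delta})$ whose answers are always correct. With probability at least $1-1/n$ over the preprocessing, every query takes time $O^*(n^{1-\gamma})$, where*
$$\gamma=\Omega\left(\frac1{\sqrt c}\left(\frac{\delta}{\log(c/\delta)}\right)^{3/2}\right).$$
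*Within the same bounds one can return a point of a nonempty query box, or an exact $\ell_\infty$ nearest neighbor of a query point.*

For partial match, it suffices to bound the number of wildcards.

**Theorem 1.2.** *Let $c\ge2$ and $0<\delta\le1/2$. For $n$ strings in $\{0,1\}^D$ and queries with at most $w=c\log n\le D$ wildcards, there is a data structure with space and preprocessing time $n^{1+\delta}D^{O(1)}$. For each fixed query, it returns the exact number of matches with probability at least $1-1/n$, in expected time $n^{1-\gamma}D^{O(1)}$, where*
$$\gamma=\Omega\left(\frac1{\sqrt c}\left(\frac{\delta}{\log(c/\delta)}\right)^{2}\right).$$

**Discussion of the bounds.** On the random instance above, every data-independent hashing scheme with polynomially many buckets needs time $n^{1-O(1/\sqrt c)}$. We prove this in Appendix A, in the list-of-points model of [ALRW17]. In this sense our theorems bring worst-case data to the random-case exponent. Our data structure lies outside that model, so we do not claim that it is optimal among all data structures.

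For fixed $\delta$, Theorem 1.1 beats a linear scan by a super-polylogarithmic factor in dimension up to $\log^{3-o(1)}n$. A saving of $1/c$ does so only up to dimension $\log^{2-o(1)}n$. Our results concern counting and finding one answer. We do not obtain reporting with an additive output term.

**Discussion of the algorithm.** Let $d$ be the dimension. For fixed $\delta$, we can afford range trees for all sets of $O(s)$ coordinates, where $s\approx\log n/\log c$. The algorithm has two parts, linked by a sparsity parameter $k$.

First, a tree reduces the problem to the case in which the data and the query each cross a common center in at most $k$ coordinates. It leaves a $2^{-\Omega(sk/d)}$ fraction of the points to be scanned.

Second, we solve this sparse case. Inclusion–exclusion up to order $s$ accounts exactly for every point with at most $s$ violations. We apply it only to points with no violation in one random block of coordinates. Any point that is then miscounted has no violation in that block and many in another. Such points form a $2^{-\Omega(s^2/k)}$ fraction of the data, and sparsity lets us list them.

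The choice $k\approx\sqrt{sd}$ balances the two parts.

### 1.2 Related work

The closest work is [Cha17]. Our first part is a variant of its lopsided k-d tree, from which we take splitting at extreme quantiles, sampling coordinates at each node, and secondary structures for low-dimensional queries. Precomputing over small sets of coordinates goes back at least to [CIP02]. Sparsification at a square-root threshold is familiar from protocols for set disjointness under product distributions [BFS86, AJW25]. The plan of augmenting a random trie with information about the center of each node follows [ARS17], which in turn simplifies the approach of [AR15].

Truncated inclusion–exclusion is classical; see [LN90]. Writing a matrix as a low-degree polynomial plus a sparse error is standard in the polynomial method [AWY15, AW17]. Combined with fast matrix multiplication, that method saves $1/O(\log c)$ on a large *batch* of Orthogonal Vectors queries [AWY15], but this does not answer queries one at a time. Our new ingredient is a way to make the error both sparse and efficiently listable for a single query.

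Cole, Gottlieb and Lewenstein [CGL04] solve partial match in time exponential in the number of wildcards. Ahle and Knudsen [AK20] give hashing algorithms and lower bounds for subset queries with a gap promise. Indyk [Ind01] relates subset queries to approximate search in $\ell_\infty$.

## 2 Preliminaries

For $x\in\mathbb R^d$ and $y\in(\mathbb R\cup\{\pm\infty\})^d$, the set of *violations* is
$$J(x,y)=\{i\in[d]:x_i>y_i\}.$$
We write $x\le y$ if this set is empty. The map $x\mapsto(x,-x)$ turns a box query into a *dominance* query $x\le y$ in twice the dimension. Open endpoints can first be moved to adjacent data values. Datasets may contain repeated points.

For Theorem 1.2 we need weights that depend on the query. For Theorem 1.1, take $F=1$ and $\omega\equiv1$ in the following definition.

**Definition 2.1.** In *weighted dominance*, each data point $x$ carries an integer vector $\phi(x)$ with at most $F$ nonzero entries. A query consists of $y$ and an integer vector $\psi$ with at most $F$ nonzero entries. With $\omega(x)=\langle\phi(x),\psi\rangle$, the answer is $\sum_{x\le y}\omega(x)$. We assume that entries and their indices have $O^*(1)$ bits, and that $\omega(x)$ can be evaluated for any given point in time $O^*(1)$.

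*Scanning* a set $Q$ means computing its contribution point by point, in time $O^*(|Q|)$.

Fix an upper bound $n$ on the number of points, and integers $s\ge1$ and $d\ge\max(12s,\lceil\log n\rceil)$. Put
$$g=\left\lceil\sqrt{d/s}\right\rceil,\qquad k=\frac{2d}{g},\qquad m=24g,\qquad r=\frac sm,\qquad \Lambda=\left(\frac{ed}{3s}\right)^{3s}.\tag{2.1}$$
The number of subsets of $[d]$ of size at most $3s$ is at most $\Lambda$. Since $d/s\ge12$, we also have $4^s\le\Lambda$ and $(g+2)^s\le\Lambda$. Factors of $s$, $g$ and $m$ are absorbed by $O^*$.

A *narrow box* constrains at most $3s$ coordinates, each by one condition $x_i\le y_i$ or $x_i>y_i$. We need the following standard bound for range trees.

**Lemma 2.2.** *A set $Q$ of at most $n$ points can be preprocessed in time $O^*(F\Lambda^2|Q|)$ so that, for any narrow box, we can sum $\omega$ over its points in time $O^*(F\Lambda)$, or list its $t$ points in time $O^*(\Lambda+t)$.*

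*Proof.* For each $I\subseteq[d]$ with $|I|\le3s$, build a structure $\mathcal D(Q,I)$ as follows. If $I=\emptyset$ or $|Q|\le1$, it is a leaf. A leaf stores $Q$ and the nonzero entries of $\sum_{x\in Q}\phi(x)$, sorted by index. Otherwise, let $i=\min I$, sort $Q$ by coordinate $i$, and split it into halves $Q^-$ and $Q^+$. Recursively build $\mathcal D(Q^\pm,I)$ and $\mathcal D(Q^\pm,I\setminus\{i\})$.

The depth is at most $\ell=\lceil\log n\rceil$, and a path drops a coordinate at most $3s$ times. Hence each point lies in at most $\sum_{j\le3s}\binom\ell j\le\Lambda$ leaves. There are at most $\Lambda$ choices of $I$, which gives the preprocessing bound.

The query condition on coordinate $i$ holds on a prefix or a suffix of the sorted order. Thus it is true on all of one half, or false on all of one half. We query that half with $I\setminus\{i\}$ or discard it, respectively, and query the other half with $I$. By the same count, we reach at most $\Lambda$ leaves, and their sets are disjoint. A singleton is checked directly. At any other leaf, we list the stored points or take the inner product of the stored vector with $\psi$. ∎

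Finally, define the integer-valued polynomial
$$\pi(j)=\sum_{i=0}^s(-1)^i\binom ji .$$
It has degree $s$, and the binomial theorem gives
$$\pi(0)=1,\qquad \pi(1)=\dots=\pi(s)=0.\tag{2.2}$$

## 3 Generic tree with cores

This section reduces weighted dominance to its sparse case.

**Definition 3.1.** Given a center $z\in\mathbb R^d$, the *high* coordinates of a data point and the *low* coordinates of a query are
$$H(x)=\{i:x_i>z_i\},\qquad L(y)=\{i:y_i<z_i\}.$$
A *core* is a set of points with $|H(x)|\le k$. A *core structure* answers weighted dominance queries on a core, provided that $|L(y)|\le k$.

For a nonempty set $Q$, define its center by letting $z_i$ be the $\lceil|Q|/g\rceil$-th largest value of coordinate $i$. Then
$$|\{x\in Q:x_i>z_i\}|<\frac{|Q|}g\le|\{x\in Q:x_i\ge z_i\}|.\tag{3.1}$$
The tree for a dataset $P$ is BuildTree$(P,0)$. All random choices are independent.

**Algorithm 1** Generic tree with cores

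```
function BuildTree(Q, depth)
    if depth = s or Q is empty then return a leaf storing Q
    compute and store the center z of Q
    build a core structure on {x in Q : |H(x)| <= k}
    outer <- BuildTree({x in Q : |H(x)| > k}, depth+1)
    retry <- BuildTree(Q, depth+1)
    sample g independent uniform coordinates
    for each sampled i do
        child[i] <- BuildTree({x in Q : x_i < z_i}, depth+1)
    return this node

function QueryTree(v, y)
    if v is a leaf then return the result of scanning its set
    compute L(y) with respect to the center of v
    if |L(y)| <= k then
        return (answer of the core structure) + QueryTree(outer, y)
    if some sampled i lies in L(y) then
        return QueryTree(child[i], y)
    return QueryTree(retry, y)
```

**Lemma 3.2.** *Suppose that every core $Q$ has an always-correct core structure with preprocessing time $\alpha|Q|$ and expected query time $\beta+\eta|Q|$, where $\alpha,\beta\ge1$. Then Algorithm 1 is always correct. Its preprocessing time is $O^*(\alpha\Lambda|P|)$, and its expected time on any fixed query is*
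$$O^*\left(\beta+\left(\eta+e^{-s/(2g)}\right)|P|\right).$$

*Proof.* If $|L(y)|\le k$, the core and the outer child partition the current set. If $i\in L(y)$, every point omitted from child $i$ has $x_i\ge z_i>y_i$ and contributes nothing. This proves correctness. The tree has at most $2(g+2)^s\le2\Lambda$ nodes, which gives the preprocessing bound.

A query follows a single path. Condition on reaching an internal node with set $Q$. The random choices at that node are independent of this event. There are two cases.

- *$|L(y)|\le k$.* By (3.1), the average of $|H(x)|$ over $Q$ is less than $d/g=k/2$. So the outer child has at most $|Q|/2$ points.
- *$|L(y)|>k$.* The sample misses $L(y)$ with probability at most $(1-2/g)^g<1/2$. If it hits, (3.1) shows that the next set has at most $(1-1/g)|Q|$ points.

In both cases the next set has expected size at most $(1-1/(2g))|Q|$. The final leaf therefore has expected size at most $e^{-s/(2g)}|P|$. The path also makes at most $s$ core queries, each of conditional expected cost at most $\beta+\eta|P|$. ∎

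## 4 Cores and inclusion–exclusion

We now construct the core structure and obtain our main technical result.

**Theorem 4.1.** *With the parameters (2.1), weighted dominance on a set $P$ of at most $n$ points has an always-correct randomized data structure such that:*

- *the space and preprocessing time are $O^*(F\Lambda^3|P|)$;*
- *the expected time on any fixed query is $O^*(F\Lambda^3+2^{-r}|P|)$, where $r\ge\frac s{48}\sqrt{s/d}$.*

### 4.1 Construction

Let $Q$ be a core with center $z$. Assign each coordinate independently and uniformly to one of $m$ blocks $B_1,\dots,B_m$. For $b=2,\dots,m$, let $W_b=B_1\cup B_b$. Call a set of coordinates *overloaded* if it has more than $s$ elements in some $W_b$.

Let $Q_0$ consist of the points whose set $H(x)$ is overloaded, and let $Q_1=Q\setminus Q_0$. For each $b\ge2$, partition $Q_1$ into the buckets
$$Q_{b,T}=\{x\in Q_1:H(x)\cap W_b=T\},\qquad T\subseteq W_b,\ |T|\le s.$$
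We store $Q_0$ as a list and apply Lemma 2.2 to every nonempty bucket.

For a query $y$, write $J(x)=J(x,y)$ and
$$I_{b,T}=T\cup(L(y)\cap W_b).$$

**Algorithm 2** Querying a core

1. If $L(y)$ is overloaded, scan $Q$ and return the result.
2. Let $S_0$ be the result of scanning $Q_0$.
3. For every nonempty bucket $Q_{2,T}$ and every $U\subseteq[d]\setminus B_1$ with $|U|\le s$, sum $\omega$ over the points of the bucket that satisfy
$$x_i\le y_i\ \ (i\in I_{2,T}\cap B_1),\qquad x_i>y_i\ \ (i\in U).$$
Add these sums with signs $(-1)^{|U|}$ to obtain $S_1$.
4. For every nonempty bucket $Q_{b,T}$ and every $V\subseteq I_{b,T}\cap B_b$ with $|V|\ge r$, list the points of the bucket that satisfy
$$x_i\le y_i\ \ (i\in I_{b,T}\setminus V),\qquad x_i>y_i\ \ (i\in V).$$
Keep one listing of each data point. Let $S_2$ be the sum of $\omega(x)\pi(|J(x)|)$ over the listed points with $|J(x)|>s$.
5. Return $S_0+S_1-S_2$.

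#### 4.1.1 Intuition

Consider a point with $j$ violations. Hashing on the block $B_1$ retains it with probability $(1-1/m)^j$, which is small when $j\ge s$. The polynomial $\pi$ cancels it when $1\le j\le s$. Together the two methods cover all $j\geq 1$.

The difficulty is to find the points that escape both. We cannot list everything that survives $B_1$, since near misses may make this most of the dataset. Instead, we use a second block as a witness that $j$ is large. Having many violations in $B_b$ and none in $B_1$ is unlikely for *every* $j$, because the two blocks are exchangeable. Sparsity makes this event a union of few narrow boxes within each bucket.

### 4.2 Analysis

**Lemma 4.2.** *Algorithm 2 returns $\sum_{x\in Q,\ x\le y}\omega(x)$. All boxes in Steps 3 and 4 are narrow. For each $b\ge2$, Step 4 lists each point of*
$$E_b=\{x\in Q_1:J(x)\cap B_1=\emptyset,\ |J(x)\cap B_b|\ge r\}$$
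*once, and lists no other point.*

*Proof.* We may assume that $L(y)$ is not overloaded. Then $|I_{b,T}|\le2s$, so the boxes are narrow.

A coordinate with $x_i\le z_i\le y_i$ is not a violation. Hence $J(x)\subseteq H(x)\cup L(y)$, and so
$$J(x)\cap W_b\subseteq I_{b,T}\qquad\text{for all }x\in Q_{b,T}.\tag{4.1}$$
Thus the box in Step 4 selects exactly the points of the bucket with $J(x)\cap W_b=V$. This proves the claim about $E_b$.

Let $A=\{x\in Q_1:J(x)\cap B_1=\emptyset\}$. By (4.1), the box in Step 3 selects exactly the points of $A\cap Q_{2,T}$ with $U\subseteq J(x)$. For $x\in A$, every subset of $J(x)$ avoids $B_1$. Therefore
$$S_1=\sum_{x\in A}\omega(x)\sum_{\substack{U\subseteq J(x)\\|U|\le s}}(-1)^{|U|}=\sum_{x\in A}\omega(x)\,\pi(|J(x)|).$$
Every point of $Q_1$ without violations lies in $A$, so (2.2) gives
$$S_1=\sum_{\substack{x\in Q_1\\x\le y}}\omega(x)+\sum_{\substack{x\in A\\|J(x)|>s}}\omega(x)\,\pi(|J(x)|).\tag{4.2}$$

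If $x\in A$ has more than $s$ violations, one of $B_2,\dots,B_m$ contains at least $s/m=r$ of them. So $x$ lies in some $E_b$. Conversely, every $E_b$ is contained in $A$. The last sum in (4.2) is therefore exactly $S_2$. ∎

**Lemma 4.3.** *The core structure has preprocessing time $O^*(F\Lambda^2|Q|)$. Its expected time on any fixed query with $|L(y)|\le k$ is $O^*(F\Lambda^3+2^{-r}|Q|)$.*

*Proof.* Each point lies in fewer than $m$ buckets, so Lemma 2.2 gives the preprocessing bound.

*Steps 1 and 2.* Fix a set of at most $k$ coordinates. We have $2k/m=d/(6g^2)\le s/6$. A union bound over $b$ and over the subsets of size $s$ shows that the set is overloaded with probability at most
$$m\left(\frac{ek}s\right)^s\left(\frac2m\right)^s\le m\left(\frac e6\right)^s\le m2^{-s}.$$
Apply this to $L(y)$ and to each $H(x)$. The two steps cost $O^*(1+2^{-s}|Q|)$ in expectation, and $s\ge r$.

*Steps 3 and 4.* For each $b$ there are at most $\Lambda$ buckets. Each bucket receives at most $\Lambda$ queries in Step 3 and at most $4^s\le\Lambda$ in Step 4. By Lemma 2.2, the two steps cost
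$$O^*\Big(F\Lambda^3+\sum_{b}|E_b|\Big).$$

Fix $x\in Q$ and $b\ge2$. The set $J(x)$ does not depend on the blocks. Condition on $J(x)\cap W_b$. If this set has fewer than $r$ elements, then $x\notin E_b$. Otherwise, $x\in E_b$ requires all its elements to lie in $B_b$, and they do so independently with probability $1/2$ each. Hence $\Pr[x\in E_b]\le2^{-r}$, and
$$\mathrm E\sum_b|E_b|\le m2^{-r}|Q|.\qquad∎$$

*Proof of Theorem 4.1.* Combine Lemmas 3.2, 4.2 and 4.3, noting that $e^{-s/(2g)}\le2^{-r}$. The lower bound on $r=s/(24g)$ follows from $g\le2\sqrt{d/s}$. ∎

*Proof of Theorem 1.1.* Pass to dominance in dimension $d=2c\log n$, with $F=1$. Let $\lambda=\log(c/\delta)\ge2$, and set
$$s=\left\lfloor\frac{\delta\log n}{C\lambda}\right\rfloor\tag{4.3}$$
for a large absolute constant $C$. If $s=0$, then $n^\gamma=O(1)$ and a scan suffices.

Otherwise $s\ge\delta\log n/(2C\lambda)$, so $12\le d/s\le4Cc\lambda/\delta$. For $C$ large enough,
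$$\log\Lambda\le3s\log(d/s)\le\frac{3\delta\log n}{C\lambda}\cdot O(\lambda+\log C)\le\frac\delta5\log n.\tag{4.4}$$
Also $r=\Omega\big(c^{-1/2}(\delta/\lambda)^{3/2}\log n\big)$. Theorem 4.1 now gives a tree with preprocessing time $O^*(n^{1+\delta})$ and expected query time $\tau=O^*(n^{1-\gamma})$.

*All queries at once.* Round each $y_i$ down to a data value in coordinate $i$, or to $-\infty$. This preserves the answer and leaves at most $(n+1)^d$ possible queries. Build a forest of $\lceil d\log(n+1)+\log n\rceil$ independent trees. Run a query on all of them in lockstep, and stop when one finishes.

For a fixed query, each tree finishes within time $2\tau$ with probability at least $1/2$. By a union bound, with probability at least $1-1/n$ every query has such a tree. The forest costs only an $O^*(1)$ factor.

*Finding a point.* Append each point's index as an extra coordinate, and use counting queries to binary search on it.

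*Nearest neighbors.* The $\ell_\infty$ distance from $q$ to the dataset equals $|x_i-q_i|$ for some data point $x$ and coordinate $i$. Store the data sorted by each coordinate. The candidate distances then form two sorted lists per coordinate. In each list, binary search for the smallest radius whose closed ball around $q$ is nonempty. The minimum of these radii is the required distance, and any point in that ball is a nearest neighbor. Balls are boxes, so this takes $O(d\log n)$ counting queries. ∎

## 5 Long strings with few wildcards

We prove Theorem 1.2 by hashing the positions into a small number of bins. This creates false matches, but with high probability they are all near misses. We cancel them with a second use of $\pi$, this time through the weights. In this section $O^*$ hides a polynomial in $D$.

For a query $q$, let $M(x)$ be the set of non-wildcard positions at which $x$ differs from $q$. Choose $s$ by (4.3), and scan if $s=0$. Otherwise put
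$$K=\left\lceil\frac{2\log n}s\right\rceil,\qquad d=4wK,\qquad R=9wK.$$
Then $12\le d/s\le12c(\log n/s)^2\le48cC^2\lambda^2/\delta^2$. Hence (4.4) again holds for large $C$, and
$$r=\Omega\big(c^{-1/2}(\delta/\lambda)^2\log n\big).$$

### 5.1 Construction

**Groups and pivots.** Sample each position independently with probability $s/(6w)$, and group the strings by their sampled bits. Pick any member of each group as its pivot. If some string is at Hamming distance more than $R$ from its pivot, abandon the construction and answer queries by scanning.

A query with more than $s$ sampled wildcards is also answered by scanning. Any other query visits the at most $2^s$ groups consistent with it, and adds their answers.

**Coordinates.** Choose $K$ independent uniform maps from $[D]$ to $[2w]$. For each map and each bin, read the bits of $x$ in that bin as an integer. This represents $x$ as a point in dimension $2wK$.

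The query becomes a box. A bin containing a wildcard is unconstrained, and every other bin must equal the corresponding part of $q$. This is a dominance query in dimension $d$.

**Weights.** Within a group, XOR all strings and the non-wildcard bits of the query with the pivot. Each string then has Hamming weight $|x|\le R$. Let $Y_1$ and $Y_*$ be the positions where the query is $1$ and $*$, respectively. If $|Y_1|>R$, the group contains no match and we skip it. Otherwise we use the identity
$$|M(x)|=|x|+|Y_1|-2\sum_{i\in Y_1}x_i-\sum_{i\in Y_*}x_i.\tag{5.1}$$

Index vectors by pairs $(t,U)$, where $0\le t\le R$, $U\subseteq[D]$ and $|U|\le s$. Set
$$\phi(x)_{t,U}=\mathbf 1[|x|=t]\prod_{i\in U}x_i.$$
For $U\subseteq Y_1\cup Y_*$, set
$$\psi_{t,U}=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\pi\big(t+|Y_1|-2|V\cap Y_1|-|V\cap Y_*|\big),$$
and let all other entries of $\psi$ be zero. Each group is stored using Theorem 4.1 with these coordinates and weights.

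### 5.2 Analysis

*Proof of Theorem 1.2.* Replace $|x|$ by a constant $t$ on the right side of (5.1), and apply $\pi$. The result is a polynomial of degree at most $s$ in the bits indexed by $Y_1\cup Y_*$. By Möbius inversion, its multilinear coefficients are the numbers $\psi_{t,U}$. Therefore
$$\omega(x)=\langle\phi(x),\psi\rangle=\pi(|M(x)|),$$
which can be evaluated directly in time $O^*(1)$.

Each entry of $\psi$ is an integer with $O^*(1)$ bits. It can be computed in time $O^*(1)$ by grouping the sets $V$ according to $|V\cap Y_1|$ and $|V\cap Y_*|$. Since $R+w\le\frac52d$ and $d/s\ge12$, both vectors have at most
$$F=(R+1)\left(\frac{5ed}{2s}\right)^s=O^*(\Lambda)$$
nonzero entries. So Definition 2.1 applies.

*Correctness.* Every match lies in a visited group that is not skipped, lies in the query box, and has weight $1$. Every string with $1\le|M(x)|\le s$ has weight $0$. An error therefore requires a string with $|M(x)|>s$ in the box.

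Condition on the bins of the wildcards. Under each map, they occupy at most half of the bins. A string lies in the box only if every position of $M(x)$ falls into such a bin under every map. For $|M(x)|>s$, this has probability at most $2^{-Ks}\le n^{-2}$. A union bound gives error probability at most $1/n$.

*Resources.* Two strings at distance more than $R$ share a group with probability at most $e^{-sR/(6w)}\le n^{-3}$. So the construction is abandoned with probability at most $1/n$. More than $s$ wildcards are sampled with probability at most $\binom ws(s/(6w))^s\le2^{-s}$. These two events add $O^*(1+2^{-s}n)$ to the expected query time.

The groups are disjoint. By Theorem 4.1, preprocessing takes time $O^*(\Lambda^4n)$, and the visited groups take expected time $O^*(2^s\Lambda^4+2^{-r}n)$ in total. Since $2^s\le\Lambda\le n^{\delta/5}$, the theorem follows. ∎

## A The limit of hashing on random data

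A *list-of-points* data structure [ALRW17] chooses sets $A_1,\dots,A_N$ and $G_1,\dots,G_N$ in $\{0,1\}^d$, possibly at random but independently of the input. On a query $y$, it retrieves the lists $P\cap A_j$ for which $y\in G_j$. Its cost is at least their total length, and it succeeds if one of them contains a valid answer.

The following bound uses the usual hypercontractive argument; compare [ALRW17, AK20, AJW25]. We include it for completeness and claim no novelty for it.

**Proposition A.1.** *Let $d=c\log n$, where $c\ge288$ and $n\ge3$, and let $a=\sqrt{2/c}$. Draw $(X,Y)$ with independent coordinates, equal to $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $a$, $a$ and $1-2a$. Let $P$ consist of $X$ and $n-1$ independent vectors with law $\mu=\mathrm{Bernoulli}(a)^d$. A list-of-points data structure that finds a vector orthogonal to $Y$ with probability at least $0.9$ has expected cost at least $\frac{n-1}4N^{-17/\sqrt c}$.*

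*Proof.* Note that $a\le1/12$, and define $p\in(1,2]$ by $1/p=1-6a$. We first show that nonnegative functions $f,h$ satisfy
$$\mathrm E[f(X)h(Y)]\le\|f\|_{L^p(\mu)}\|h\|_{L^p(\mu)}.\tag{A.1}$$
It suffices to treat one coordinate, since the general case follows by conditioning and induction. Normalize so that $\mathrm Ef=\mathrm Eh=1$, and write $f(1)=1+u$ and $h(1)=1-v$. Then
$$\mathrm E[f(X)h(Y)]=1+\frac{a^2uv}{(1-a)^2}.$$
If $uv\le0$, we are done. Otherwise, by symmetry, assume that $u>0$ and $0<v\le1$.

The function $\theta(t)=t\ln t-t+1$ is nonnegative. It satisfies $\theta(1+u)\ge\min(u,u^2)/3$ and $\theta(1-v)\ge v^2/2$. Since $uv\le\min(u,u^2)+v^2$,
$$\ln\mathrm E[f(X)h(Y)]\le2a^2uv\le6a\big(\mathrm E[f\ln f]+\mathrm E[h\ln h]\big).$$
Jensen's inequality gives $\ln\|f\|_p\ge(1-1/p)\,\mathrm E[f\ln f]$, and likewise for $h$. This proves (A.1).

Each vector other than $X$ is orthogonal to $Y$ with probability $(1-a^2)^d\le n^{-2}$. So the data structure must retrieve $X$ with probability at least $1/2$. Let $Z=\mathrm E\sum_j\mu(A_j)\mu(G_j)$. A union bound, (A.1) and Hölder's inequality give
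$$\frac12\le\mathrm E\sum_j\big(\mu(A_j)\mu(G_j)\big)^{1/p}\le N^{6a}Z^{1/p}.$$
As $p\le2$, we get $Z\ge N^{-12a}/4\ge N^{-17/\sqrt c}/4$. The $n-1$ independent vectors contribute $(n-1)Z$ to the expected cost. ∎
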